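# How Long Must Braids Be?

Claude

*Autonomous unpublished manuscript*

# Quadratic ratings for Sudoku puzzles solvable by Trial-and-Error

**Abstract: Berthier proved that braids solve every instance of a Constraint Satisfaction Problem (CSP) that Trial-and-Error (T&E) solves. We show that, on $N\times N$ Sudoku grids, the braid length needed in this theorem is $\Theta(N^2)$ in the worst case. For every large square $N$ and every $k$ from 4 to $(1/2500-o(1))N^2$, we construct a puzzle, not necessarily minimal, that is solved by Naked Pairs, one bivalue-chain of length $k$ and Singles. It cannot be solved with braids shorter than $k$, nor with any eliminations that each follow from fewer than $k$ variables. The whip and braid hierarchies are therefore strict throughout this range. We prove a similar theorem for Latin Squares. Finally, we show that a finite quadratic rating in Sudoku requires $\Omega(N^3)$ candidates. With at most three candidates per cell, the largest finite rating is $o(N^2)$, but it is still at least $N^2/2^{O(\sqrt{\log N})}$.**

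**Keywords:** constraint satisfaction problem, resolution rule, chains, whips, braids, Trial-and-Error, Sudoku rating, Latin Squares, removal lemma.

## I. INTRODUCTION

In [1, 2], Berthier developed a pattern-based approach to the CSP. He defined two increasing sequences of resolution theories, $\mathcal L_k$ and $\mathcal M_k$, based on whips and on braids of length at most $k$, and he proved that braids of unrestricted length can replace T&E. That theorem does not say how long the braids have to be. His experiments on $9\times9$ Sudoku might suggest that they can be very short: whips of length at most 7 solved 9,995 of 10,000 random minimal puzzles. He also noted that, for a fixed CSP, the whip hierarchy must stop at some finite level. Here we find the level at which each hierarchy stops for $N\times N$ Sudoku, up to a constant factor. It is proportional to the number of cells.

The closest earlier work is Berthier's book [3], which studies the whip and braid ratings through statistics and exceptional puzzles on grids of fixed sizes. We know of no earlier lower bound that grows with $N$ for the largest finite rating. The NP-completeness proofs [4, 5] are not concerned with solvability by T&E. Moreover, the Sudoku reduction of [5] leaves at most $N$ cells empty, so it cannot give a finite rating above $N$. Eppstein [6] gave efficient algorithms for chain rules on grids of any size. Eppstein and Zhang [7] showed that, for most complete grids, every puzzle with that grid as its unique solution has only $O(N^2/\log N)$ empty cells. A quadratic rating thus requires an atypical grid.

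The main difficulty is that a constant fraction of the cells cannot be emptied without creating $\Omega(N^3)$ candidates, as we shall prove. These candidates hide the chain that one is trying to build. We arrange that they can all be removed by Naked Pairs, in a suitable order, before any cell is solved.

Section II defines the ratings. Section III introduces a structure, the ring, whose rating can be computed exactly. Sections IV and V fit rings of quadratic size into Sudoku grids and Latin Squares. Section VI relates the largest finite rating to the number of candidates.

## II. PATTERNS AND RATINGS

*A. The Sudoku CSP*

Let $N=n^2$. The grid has $n$ *bands* of $n$ rows and $n$ *stacks* of $n$ columns. A band and a stack meet in a *block*. A *line* is a row or a column, and a *unit* is a line or a block. A *partial grid* places digits from $\{1,\dots,N\}$ in some cells, with no repetition in any unit. A *puzzle* is obtained from a complete grid by erasing some cells; the remaining digits are its *entries*.

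A *label* $(A,e)$ consists of a cell $A$ and a digit $e$. We use all four families of variables of [1, 2], and we regard a variable as a set of labels:

- for each cell, the set of its labels;
- for each unit $U$ and digit $e$, the set of labels $(A,e)$ with $A\in U$.

Two different labels are *linked* if they belong to a common variable.

A knowledge state consists of *values* (asserted labels) and *candidates* (labels still possible). A variable is *undecided* if it contains no value. The Basic Resolution Theory (BRT) deletes candidates linked to a value, asserts the last candidate of an undecided variable (Singles) and detects contradictions. The *candidates of a puzzle* are the labels of its empty cells that are linked to no entry.

*B. Chains, whips and braids*

We recall the patterns of [2]. Each eliminates its target $Z$, which we also write $R_0$. All the variables involved are undecided.

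Definition: a *bivalue-chain* of length $k$ is a sequence of different candidates $L_1,R_1,\dots,L_k,R_k$ such that $L_i$ and $R_i$ are the only two candidates of some variable, $L_i$ is linked to $R_{i-1}$, and $R_k$ is linked to $Z$.

Definition: a *braid* of length $k$ is a sequence of candidates $L_1,R_1,\dots,R_{k-1},L_k$, with $R_0,\dots,R_{k-1}$ all different, together with variables $V_1,\dots,V_k$, such that:

- $L_i$ belongs to $V_i$ and is linked to one of $R_0,\dots,R_{i-1}$;
- for $i<k$, $R_i$ is the only candidate of $V_i$ linked to none of $R_0,\dots,R_{i-1}$;
- every candidate of $V_k$ is linked to one of $R_0,\dots,R_{k-1}$.

It is a *whip* if its candidates are all different and each $L_i$ is linked to $R_{i-1}$.

A *Naked Pair* consists of two cells of a unit having the same two candidate digits and no others. It eliminates these digits from the other cells of the unit. Each such elimination is made by a bivalue-chain of length 2 and by a whip of length 2.

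Our lower bounds apply to a much larger class of eliminations, close to the explanations by small unsatisfiable subsets of [8].

Definition: a set $\mathcal V$ of undecided variables *refutes* a candidate $Z$ if one cannot choose a candidate in each variable of $\mathcal V$ so that, among $Z$ and the chosen candidates, no two are linked. A candidate may be chosen several times, and $Z$ itself may be chosen.

The variables of a braid or of a bivalue-chain refute its target: the choices are forced to be $R_1,R_2,\dots$ in turn, and no choice remains for the last variable.

*C. Four ratings*

Definition: the ratings $C(P)$, $W(P)$ and $B(P)$ of a puzzle $P$ are the least $k$ such that some resolution path solves $P$ using BRT and, respectively, bivalue-chains, whips or braids of length at most $k$. The *size rating* $S(P)$ is defined in the same way from all the refutations by at most $k$ variables. A rating is infinite if there is no such $k$.

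Thus $W(P)$ and $B(P)$ are the first levels at which $\mathcal L_k$ and $\mathcal M_k$ solve $P$. We have $S\le B\le W$ and $S\le C$. By the theorem of [2], $B(P)$ is finite exactly when T&E solves $P$.

***Proposition 1: if $W(P)$ or $B(P)$ is finite, it is at most the number of empty cells of $P$.***

Proof: in a whip or a braid of length $k$, the candidates $R_0,\dots,R_{k-1}$ are different and pairwise unlinked. They therefore lie in $k$ different empty cells. qed.

## III. RINGS

A ring is a partial grid made of pairs of cells whose digits could be exchanged. Exchanging one pair forces the exchange of the next, and the first and last exchanges are incompatible. Structures with two coupled states are familiar as Latin trades [9] and from the gadgets of [4]. We need a long, thin one that respects the blocks.

*A. Definition of a ring*

Definitions: a *rung* is a pair of filled cells in one block. A *track* is a pair of rows of one band (a *horizontal* track) or a pair of columns of one stack (a *vertical* track). Let $e_1,\dots,e_p$ be different digits, with $p=2$ or $4$, and put $e_{p+1}=e_1$. A *joint* with digits $(e_1,\dots,e_p)$ consists of a track and $p$ rungs, of which the $i$-th has $e_i$ in the first line of the track and $e_{i+1}$ in the second. It is horizontal or vertical according to its track.

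Each digit of a joint thus occurs in exactly two of its rungs, once in each line. Several joints may use the same track.

Definition: let $\nu$ be odd and let $t_1,\dots,t_\nu\ge1$. Take digits $a_j,b_j$ for $0\le j\le\nu+1$, all different except that $a_0=a_{\nu+1}$, and put $D_j=\{a_j,b_j\}$. A *ring* is a partial grid made of the following rungs and joints.

- For $1\le j\le\nu$, *ladder $j$* is a sequence of $2t_j+1$ rungs with digits $D_j$. Any two consecutive rungs form a joint.
- There are two *end rungs*, $\{X,Y\}$ with digits $D_0$ and $\{X,Y'\}$ with digits $D_{\nu+1}$. Their common cell $X$ holds $a_0$.
- For $0\le j\le\nu$, there are two *caps*, rungs with digits $\{a_j,a_{j+1}\}$ and $\{b_j,b_{j+1}\}$. With the last rung of ladder $j$ and the first rung of ladder $j+1$, they form a joint $J_j$, called a *junction* (Table 1). Here the end rungs play the roles of ladders $0$ and $\nu+1$. The junction $J_j$ is horizontal for even $j$ and vertical for odd $j$.

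We require that:

- the rungs are disjoint, apart from $X$;
- each ladder rung belongs to one horizontal and one vertical joint;
- each cap and each end rung lies within a single line, perpendicular to the track of its junction.

| | last rung of ladder $j$ | cap | first rung of ladder $j+1$ | cap |
|---|---|---|---|---|
| first line | $a_j$ | $b_j$ | $b_{j+1}$ | $a_{j+1}$ |
| second line | $b_j$ | $b_{j+1}$ | $a_{j+1}$ | $a_j$ |

Table 1: The digits of junction $J_j$.

From now on, "rung" and "joint" refer only to those listed above. The *length* of the ring is the integer $k\ge4$ given by

$$2k=3+\sum_{j=1}^{\nu}(2t_j+3).\tag{1}$$

Definition: a *puzzle of the ring* $Q$ is obtained by extending $Q$ to a complete grid and then erasing exactly the cells of $Q$.

Whichever extension is used, for every cell $A$ of $Q$:

$$(A,e)\text{ is a candidate}\iff\text{every unit containing }A\text{ contains a cell of }Q\text{ holding }e.\tag{2}$$

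*B. The core of a ring*

Fix a puzzle of a ring of length $k$.

Definitions: a rung $\rho$ and one of its digits $e$ determine two labels. The *true* label $T(\rho,e)$ puts $e$ in the cell of $\rho$ that holds it, and the *false* label $F(\rho,e)$ puts $e$ in the other cell. These labels form the *core*. Candidates outside the core are *spurious*. The only core label obtained from two different pairs $(\rho,e)$ is $\xi=(X,a_0)$.

We arrange the pairs $(\rho,e)$ in two lists. The *$b$-list* consists of the following, in order:

- the end rung $\{X,Y\}$ with $b_0$;
- the cap $\{b_0,b_1\}$, first with $b_0$ and then with $b_1$;
- for $j=1,\dots,\nu$, the successive rungs of ladder $j$ with $b_j$, followed by the cap $\{b_j,b_{j+1}\}$, first with $b_j$ and then with $b_{j+1}$;
- the end rung $\{X,Y'\}$ with $b_{\nu+1}$.

The *$a$-list* is defined in the same way. By (1), each list has $2k+1$ members, which we number from $0$ to $2k$. The *level* of a core label other than $\xi$ is the number of its pair.

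***Lemma 2: all the core labels are candidates, and the following hold.***

***(a) An undecided variable not containing $\xi$ contains exactly two core labels, one true and one false. Their levels differ by at most 1.***

***(b) A variable containing $\xi$ contains exactly two other core labels. They are false, and their levels are $(0,2k)$, $(1,2k)$ or $(0,2k-1)$.***

***(c) If two pairs are consecutive in a list, the true label of each shares a variable with the false label of the other.***

***(d) Let $\Gamma$ be the graph on the core labels other than $\xi$ whose edges are the variables in (a). Then $\Gamma$ is connected.***

Proof: every undecided variable contains exactly one true label. For the cell variables, (a) and (b) follow directly from the definitions.

Let $U$ be a unit meeting a rung $\rho$, and let $e$ be a digit of $\rho$. If $\rho\subseteq U$, put $\rho^*=\rho$. Otherwise, $U$ is a line of exactly one joint containing $\rho$, and we let $\rho^*$ be the other rung of that joint having the digit $e$. In both cases $\rho^{**}=\rho$, and

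$$F(\rho,e)\text{ lies in }U\iff T(\rho^*,e)\text{ lies in }U.\tag{3}$$

By (2) and (3), the false labels are candidates, as the true ones obviously are.

By (3) again, the false labels of an undecided variable $(U,e)$ correspond one-to-one to the rungs containing the cell of $U$ that holds $e$. There is one such rung, unless this cell is $X$, in which case there are two. The pairs $(\rho,e)$ and $(\rho^*,e)$ are equal or consecutive in a list. This proves (a). It also proves (b), because each unit containing $X$ contains a whole end rung, and $\rho^*=\rho$ for that rung.

Statement (c) follows from (3) when the two pairs have the same digit. Otherwise they are the two pairs of one cap, and the required variables are its two cells.

For (d), the two core labels of a cell other than $X$ are adjacent in $\Gamma$, so we may speak of such cells as being connected. By (3), two cells other than $X$ are connected if they form a cap, or if they lie in the same line of a joint, in two of its rungs that share a digit. Hence the cells of any junction, apart from $X$, are all connected. Following a ladder in either direction connects each of its cells to both adjacent junctions. Finally, by (c), the two false labels of $X$ are adjacent to true labels of caps. qed.

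By (a) and (b), *two false labels can be linked only if their levels differ by at least $2k-1$.*

*C. The rating of a ring*

***Theorem 3 (ring theorem): let $P$ be a puzzle of a ring of length $k$. Then $S(P)\ge k$. If all the spurious candidates can be removed by successive Naked Pairs, then one bivalue-chain of length $k$, followed by BRT, finishes the resolution. In that case $P$ has a unique solution and $S(P)=B(P)=W(P)=C(P)=k$.***

Proof of the lower bound: consider a knowledge state in which all the core labels are candidates and the only values are the entries. The initial state is of this kind. We show that BRT and refutations by fewer than $k$ variables lead only to states of the same kind.

No Single applies, because each undecided variable has at least two core candidates. No core candidate is linked to an entry. It remains to show that a set $\mathcal V$ of at most $k-1$ undecided variables cannot refute a core candidate $Z$. If $Z$ is true, choose the true label in every variable.

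Suppose that $Z$ is false. We build a set $\Phi$ of false labels, starting from $\{Z\}$. As long as some $V\in\mathcal V$ contains no member of $\Phi$ and has its true label linked to some $f\in\Phi$, we add to $\Phi$ a false label of $V$, as follows.

- If the true label of $V$ is not $\xi$, add the only false label of $V$. By Lemma 2(a), applied twice, its level is within 2 of the level of $f$.
- If the true label of $V$ is $\xi$, then by Lemma 2(b) the level of $f$ is in $\{0,1\}$ or in $\{2k-1,2k\}$. Add the false label of $V$ whose level is in the same set.

Each variable is used at most once, so at the end $|\Phi|\le k$. Each added label is within two levels of an earlier one. Any two levels in $\Phi$ therefore differ by at most $2k-2$, and no two members of $\Phi$ are linked.

Now choose in each $V\in\mathcal V$ its member of $\Phi$ if it has one, and its true label otherwise. The chosen true labels are not linked to one another. Since the process has stopped, they are not linked to any member of $\Phi$. Hence $\mathcal V$ does not refute $Z$.

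Proof of the upper bound: remove the spurious candidates, so that only the core remains. In the $b$-list, let $R_i$ be the false label of pair $2i$ for $0\le i\le k$, and let $L_i$ be the true label of pair $2i-1$ for $1\le i\le k$. None of them is $\xi$.

By Lemma 2(a) and (c), $L_i$ is linked to $R_{i-1}$, and $L_i,R_i$ are the only two candidates of a variable. The labels $R_0=(X,b_0)$ and $R_k=(X,b_{\nu+1})$ are linked. We have thus found a bivalue-chain of length $k$ with target $R_0$. The labels $R_0,\dots,R_{k-1}$ have levels at most $2k-2$, so they are pairwise unlinked, and omitting $R_k$ gives a whip of length $k$.

Eliminate $R_0$. Whenever a false label is eliminated, Singles assert all its neighbours in $\Gamma$. Whenever a true label is asserted, all its neighbours in $\Gamma$ are eliminated. Since $\Gamma$ is connected, every false label disappears and Singles complete the grid. All the rules used are sound, so the solution is unique. We obtain $C(P)\le k$ and $W(P)\le k$, and the four equalities follow. qed.

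## IV. RINGS OF QUADRATIC LENGTH IN SUDOKU

*A. Extending a partial grid*

***Lemma 4: a partial grid extends to a complete grid if it meets at most $n/5$ bands and at most $n/5$ stacks, and has at most $N/5$ cells in each block.***

The second half of the proof is a case of a theorem of Cameron, Hilton and Vaughan [10]. We include it for completeness.

Proof: let $r=\lfloor n/5\rfloor$ and choose $r$ bands and $r$ stacks containing the partial grid. We first fill their $r^2$ common blocks, one at a time.

The current block has $f\ge4N/5$ empty cells and $f$ missing digits. Join such a cell to such a digit if the digit does not yet occur in the cell's row or column. These two lines contain at most $2rn$ digits. A digit occurs in at most $r$ rows of the band and $r$ columns of the stack, so it is barred from at most $2rn$ cells. All the degrees are therefore at least $f-2N/5\ge f/2$. Hall's theorem gives a perfect matching, which fills the block.

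Next we show that a filled rectangle of $p$ bands and $q<n$ stacks, with nothing outside it, extends to $p$ full bands. In each band, join every row to the digits it lacks. Digits have degree $n-q$ and rows have degree $n(n-q)$. Split each row into $n$ vertices of degree $n-q$ and apply König's edge-colouring theorem, with the $n-q$ new stacks as colours. Each row is assigned $n$ digits for each new stack, and each new block is assigned every digit once.

In each new stack, join every row to the digits assigned to it. Rows have degree $n$ and digits have degree $p\le n$. A second edge-colouring, with the $n$ columns as colours, places the digits.

Apply this extension with $p=q=r$, and then apply it again with rows and columns interchanged. qed.

*B. The layout*

Let $m\ge4$ be even, with $5(m+2)\le n$, and put $\ell=m^2/2$. We construct a ring of any length $k$ with $4\le k\le\ell(\ell-1)$. Write

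$$k=3+s+g(\ell-1),\qquad 1\le s\le\ell-1,\quad 0\le g\le\ell-1.$$

Take $\nu=2g+1$, $t_1=s$ and $t_j=\ell/2-2$ for $j\ge2$. Then (1) holds. Ladder 1 serves only to adjust the length. We call the other ladders *regular*.

An Euler circuit of the complete bipartite graph $K_{m,m}$ gives a sequence $\sigma_1,\beta_1,\dots,\sigma_\ell,\beta_\ell$ of numbers in $\{1,\dots,m\}$ such that the pairs $(\sigma_i,\beta_i)$, for $i\le\ell$, and $(\sigma_{i+1},\beta_i)$, for $i<\ell$, are all different. Each number occurs $m/2$ times among the $\sigma_i$ and $m/2$ times among the $\beta_i$. Define the *offsets*

$$w_i=|\{i'<i:\sigma_{i'}=\sigma_i\}|,\qquad h_i=|\{i'<i:\beta_{i'}=\beta_i\}|.$$

They are smaller than $m/2$. Give ladder $j$ an *address* $(u_j,v_j)$ by putting $(u_1,v_1)=(\sigma_1,3m/2)$ and, for $1\le i\le g$,

$$(u_{2i},v_{2i})=(\sigma_i,\beta_i),\qquad (u_{2i+1},v_{2i+1})=(\sigma_{i+1},\beta_i).$$

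The addresses are all different. For $1\le j<\nu$, we have $u_j=u_{j+1}$ if $j$ is odd and $v_j=v_{j+1}$ if $j$ is even.

We use bands and stacks numbered $0,\dots,m+1$. In each of those numbered $0,\dots,m$, choose $2m$ disjoint tracks and number them from 1.

*Ladders.* The *route* of ladder $j$ is the following sequence of $2t_j+2$ different tracks:

- track $v_j$ of band 0;
- for $i=1,\dots,t_j$, track $u_j+w_i$ of stack $\sigma_i$, followed by track $v_j+h_i$ of band $\beta_i$;
- track $u_j$ of stack 0.

Place a rung in the $2\times2$ crossing of any two consecutive tracks. On each track except the first and the last, the two rungs form a joint. The rungs are ordered along the route if $j$ is odd, and in the opposite direction if $j$ is even.

Ladder $j$ then ends on the track where ladder $j+1$ begins, and this is the track of $J_j$. Junction $J_0$ uses track $v_1$ of band 0, and $J_\nu$ uses track $u_\nu$ of stack 0. Within a crossing, the horizontal joint of the rung prescribes the row of each digit and the vertical joint prescribes its column. These prescriptions cannot conflict.

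*Caps.* Put the caps of the horizontal junctions in stack $m+1$, each within one column, with different columns for caps on the same track. There are at most $m$ caps on a track. Put the caps of the vertical junctions in band $m+1$ in the same way.

*End rungs.* Junction $J_0$ prescribes the rows of $X$ and $Y$, and $J_\nu$ prescribes the columns of $X$ and $Y'$. Put $Y$ in the column of $X$, and $Y'$ in the row of $X$. These three cells are alone in the block where band 0 meets stack 0.

***Lemma 5: this layout is a ring, and it extends to a complete grid.***

Proof: no ladder visits a block twice. Along their routes, the regular ladders visit the same blocks in the same order and with the same offsets. As their addresses differ, they use different crossings. Ladder 1 shares no horizontal track with them. The blocks containing caps or end rungs contain no ladder rung, and different junctions of the same direction have no digit in common. The rungs are therefore disjoint apart from $X$, and no block repeats a digit.

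Stack $m+1$ and band $m+1$ each contain only one occupied block, so their columns and rows, respectively, repeat no digit. Every other occupied line belongs to a track. The joints on a track have disjoint sets of digits, because no route uses a track twice. The only cells on such a line that do not belong to these joints are $Y'$, in the row of $X$, and $Y$, in the column of $X$. The digit of $Y'$ occurs nowhere else in band 0, and that of $Y$ occurs nowhere else in stack 0. Hence no line repeats a digit.

The ring uses $m+2\le n/5$ bands and as many stacks. It has $2\nu+3\le2m^2+1\le N/5$ digits, hence at most $N/5$ cells in each block. Lemma 4 applies. qed.

*C. Removing the spurious candidates*

The offsets create a triangular structure, in the spirit of the critical sets of cyclic Latin Squares [11]. There the structure is resolved by Singles. Here it is resolved by Naked Pairs, and every cell stays undecided.

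***Lemma 6: in a puzzle of this ring, spurious candidates occur only in cells of regular ladders and only with digits of regular ladders. They can all be removed by successive Naked Pairs.***

Proof: we use (2) throughout.

The block of $X$ allows only the digits $a_0,b_0,b_{\nu+1}$. The row of $Y$ excludes $b_{\nu+1}$ and the column of $Y'$ excludes $b_0$. So $X$, $Y$ and $Y'$ have no spurious candidates.

Consider a cell in a cap of a horizontal junction. Any candidate digit belongs to a cap in the same column. In band 0, that digit occurs only on the track of that cap. The two caps thus have the same track and the same column, so they coincide. The caps of vertical junctions are treated symmetrically.

The block of a ladder cell allows only digits of $D_1,\dots,D_\nu$. Since ladder 1 shares no horizontal track with a regular ladder, its cells have no spurious candidates and its digits are not candidates in regular ladders. This proves the first assertion.

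Order the regular rungs by the position of their block along the common route. Within a block, order them by increasing $u_j+v_j$, breaking ties arbitrarily. We clear the rungs of their spurious candidates in this order.

Let $(A,e)$ be a spurious candidate in the current rung, which belongs to ladder $j$, and let $e\in D_{j'}$, with $j'\ne j$. Let $h$ and $w$ be the offsets of the horizontal and vertical tracks of this rung. The offset is taken to be 0 in band 0 and in stack 0. By (2), ladder $j'$ uses both these tracks, say with offsets $h'$ and $w'$, so that

$$v_{j'}+h'=v_j+h,\qquad u_{j'}+w'=u_j+w.\tag{4}$$

There are three cases.

- If $v_{j'}>v_j$, then $h'<h$. Ladder $j'$ uses the horizontal track of $A$ during an earlier visit to this band. Both rungs of its joint on that track lie in earlier blocks and have been cleared. Their two cells in the row of $A$ form a Naked Pair on $D_{j'}$.
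- If $u_{j'}>u_j$, the same argument gives a Naked Pair on $D_{j'}$ in the column of $A$.
- Otherwise $u_{j'}+v_{j'}<u_j+v_j$, because the addresses differ. The rung of ladder $j'$ in the block of $A$ has been cleared, and it is a Naked Pair on $D_{j'}$.

In each case the Naked Pair eliminates $(A,e)$. qed.

*D. The hierarchy theorem*

***Theorem 7: let $N=n^2$ with $n\ge30$. Let $m$ be the largest even integer with $5(m+2)\le n$, and put***

$$K=\frac{m^2}{2}\Big(\frac{m^2}{2}-1\Big)=\Big(\frac1{2500}-o(1)\Big)N^2.$$

***For every $k$ with $4\le k\le K$, there is an $N\times N$ Sudoku puzzle $P$ with a unique solution and with $S(P)=B(P)=W(P)=C(P)=k$. The largest finite whip rating and the largest finite braid rating both lie between $K$ and $N^2$.***

Proof: Lemmas 5 and 6 provide the hypotheses of Theorem 3. The upper bound is Proposition 1. qed.

*E. Comments on the hierarchy theorem*

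For $4\le k\le K$, the whip theory $\mathcal L_k$ solves a puzzle that even the braid theory $\mathcal M_{k-1}$ does not solve. In particular, the T&E vs braids theorem of [2] becomes false for Sudoku if the braids are restricted to any length $o(N^2)$.

Richer patterns do not help, provided that their size counts all the variables they use, because the lower bound holds for $S$. It does not cover rules that assume uniqueness of the solution, or methods that record derived constraints between steps.

The puzzles are not claimed to be minimal. The lower bound does survive the deletion of entries. A deleted entry is linked to no core label and cannot be eliminated, so in the proof of Theorem 3 it can be chosen in each of its variables, and Singles can assert nothing but such entries. However, deleting entries may make the braid rating infinite.

## V. RINGS OF QUADRATIC LENGTH IN LATIN SQUARES

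In the Latin Squares CSP, the only units are the lines. A rung is now any pair of filled cells, and a track is any pair of parallel lines. Sections II and III remain valid, as their proofs never require a block to exist. Only the layout has to change.

***Theorem 8: let $\mu\ge3$ be odd and let $N\ge18\mu$. For every $k$ with $9\le k\le\mu^2$, there is a Latin Square puzzle of order $N$, with a unique solution, whose four ratings equal $k$. The largest finite whip and braid ratings of order $N$ are therefore $\Theta(N^2)$.***

Proof: take $\nu$ odd with $3\le\nu\le\mu$, and $1\le t_j\le\mu$. For fixed $\nu$, the length (1) takes every value from $(5\nu+3)/2$ to $(5\nu+3)/2+\nu(\mu-1)$. These intervals cover the integers from 9 to $\mu^2$, so we can obtain length $k$.

Give each junction its own track, and each cap its own perpendicular line. The route of ladder $j$ is a sequence of tracks $H_0,G_1,H_1,\dots,G_{t_j},H_{t_j},G_{t_j+1}$, with the $H_i$ horizontal and the $G_i$ vertical, chosen as follows.

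- $H_0$ and $G_{t_j+1}$ are the tracks of its two junctions.
- $G_1$ and $H_{t_j}$ are private to this ladder.
- Every other $H_i$ is track $i+j$ of a shared family of horizontal tracks, and every other $G_i$ is track $i-j$ of a shared family of vertical tracks.

Different parallel tracks are disjoint. Place the ladder rungs and the end rungs as in section IV.B.

Each ladder rung lies on a private track or on two shared tracks. In the second case, the sum of the two track numbers is its position along its route, and the two numbers also determine $j$. Thus no two rungs use the same crossing. No line repeats a digit, by the argument of Lemma 5.

The ring uses at most $2\big(2\mu+\mu+\tfrac{\mu+1}{2}\big)+\mu+1\le9\mu$ rows, and at most $9\mu$ columns and digits. By Evans's theorem [12], a partial Latin Square of order $r$ embeds in a Latin Square of any order at least $2r$. The ring therefore has a puzzle of order $N$.

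By (2), the caps and the rungs on private tracks have no spurious candidates. Nor do $X,Y,Y'$, since $D_1$ and $D_\nu$ are disjoint. Clear the remaining rungs in the order of their positions along the routes.

Suppose that a digit of $D_{j'}$, with $j'\ne j$, is a candidate in the current rung, where the tracks $H_i$ and $G_{i'}$ of ladder $j$ cross. Ladder $j'$ uses these same tracks, with indices $i+(j-j')$ and $i'-(j-j')$. On one of the two tracks, its index is smaller than that of ladder $j$. Both rungs of its joint on that track have been cleared, and they provide a Naked Pair that eliminates the candidate. Theorem 3 and Proposition 1 complete the proof. qed.

## VI. RATING VS NUMBER OF CANDIDATES IN SUDOKU

Could a quadratic rating be obtained without spurious candidates? We show that it cannot, although one can come close. The two arguments follow the two halves of the Ruzsa–Szemerédi theorem [13]. Logarithms are to base 2.

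*A. A finite quadratic rating requires cubically many candidates*

We use the hypergraph removal lemma [14, 15], in the form proved by Tao [16].

***Removal lemma: fix a finite set $I$ and a family $\mathcal H$ of subsets of $I$, all of the same size. For every $\gamma>0$ there is $\delta>0$ with the following property. Let $\Omega_i$ ($i\in I$) be finite non-empty sets, and let $E_H\subseteq\prod_{i\in H}\Omega_i$ for $H\in\mathcal H$. Suppose that at most a fraction $\delta$ of the points of $\prod_{i\in I}\Omega_i$ project into $E_H$ for every $H$. Then one can delete at most $\gamma\prod_{i\in H}|\Omega_i|$ elements from each $E_H$ so that no such point remains.***

***Theorem 9: for every $\varepsilon>0$ there is $\delta>0$ such that an $N\times N$ Sudoku puzzle having a solution and at most $\delta N^3$ candidates has at most $\varepsilon N^2$ empty cells. Its whip and braid ratings, when finite, are then at most $\varepsilon N^2$.***

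Proof: write a label as a point of $\{1,\dots,n\}^6$. Its coordinates are the band, the row within the band, the stack, the column within the stack, and two coordinates for the digit. Its four variables are given by its projections on the coordinate sets

$$\{1,2,3,4\},\quad\{1,2,5,6\},\quad\{3,4,5,6\},\quad\{1,3,5,6\}.$$

Let the sets $E_H$ consist of the undecided variables. The points whose four projections lie in these sets are exactly the candidates, and $n^6=N^3$.

With $\gamma=\varepsilon/4$, the removal lemma gives at most $\varepsilon N^2$ variables that together contain all the candidates. A solution supplies one candidate for each empty cell, and no variable contains two of these. So there are at most $\varepsilon N^2$ empty cells. Proposition 1 gives the last assertion. qed.

*B. Nearly quadratic ratings with few candidates*

The next lemma is the standard colouring form of Behrend's construction [17].

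***Lemma 10: let $d\ge1$ and $\lambda=2^{d^2}$. There is a colouring $\kappa$ of the integers with at most $16^d$ colours such that $\kappa(z)=\kappa(z+\eta)=\kappa(z+2\eta)$ implies that $\lambda$ divides $\eta$.***

Proof: write $z\bmod\lambda$ in base $2^d$, as a vector with $d$ coordinates of $d$ bits each. The colour of $z$ records the leading bit of each coordinate and the sum of the squares of the coordinates. There are at most $2^d\cdot d\,4^d\le16^d$ colours.

Let $x,y,x'$ be the vectors of $z,z+\eta,z+2\eta$, assumed to have the same colour. The numbers $c_i=x_i+x'_i-2y_i$ satisfy $|c_i|<2^d$ and $\sum_{i=0}^{d-1}c_i2^{di}\equiv0\pmod\lambda$. Hence $c_0,c_1,\dots$ vanish in turn, and $y$ is the midpoint of $x$ and $x'$. The three vectors have the same Euclidean norm, so they are equal. qed.

***Theorem 11: there is a constant $c$ such that, for every sufficiently large square $N$ and every $\delta$ with $3/N\le\delta\le1/2$, some $N\times N$ Sudoku puzzle has at most $\delta N$ candidates in each cell, while its four ratings are finite, equal, and at least***

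$$N^2\,2^{-c\sqrt{\log(1/\delta)}}.$$

***For $\delta=3/N$, one empty cell has three candidates and all the others have two.***

Proof: apply Lemma 10 with $d=\lceil\sqrt{\log(1/\delta)}\,\rceil$, so that $\lambda\ge1/\delta$. Let $m$ be the largest even integer with $5(16^dm+2)\le n$. Since $16^d=n^{o(1)}$ uniformly in $\delta$, for large $n$ we have $m\ge4$ and $m\ge n/(6\cdot16^d)$. Take the layout of section IV.B with

$$k=\ell(\ell-1)\ge\frac{m^4}{5}\ge\frac{N^2}{5\cdot6^4\cdot2^{16d}}.$$

This is a bound of the required form.

Replace each of the bands and stacks $1,\dots,m$ by one copy for each colour. At its $i$-th step, the route of ladder $j$ now uses the copy $\kappa(u_j-w_i)$ of stack $\sigma_i$ and the copy $\kappa(v_j-h_i)$ of band $\beta_i$. The track numbers are unchanged.

All the rungs and joints are preserved. Identifying the copies gives back the original layout, so cells that share a unit now also shared it before. The new layout is therefore a ring of length $k$, Lemma 4 applies to it, and it has no new candidates.

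The removal of spurious candidates also works as before. The Naked Pair used against $(A,e)$ in Lemma 6 consists of the cell holding $e$ in a unit of $A$ and its partner in a rung or in a line of a joint. If $(A,e)$ is still a candidate, then by (2) these three cells still lie in a common unit. By Theorem 3, the four ratings equal $k$.

It remains to count the candidates in a cell $A$ of a regular ladder $j$. Let a digit of $D_{j'}$ be one of them, and put $\eta=v_{j'}-v_j$. If $A$ is in band 0, then $\eta=0$. Otherwise, use the notation of (4). The digit occurs both in the block and in the row of $A$, so

$$\kappa(v_j-h)=\kappa(v_{j'}-h)=\kappa(v_{j'}-h').$$

By (4), $h'=h-\eta$, and the three arguments form an arithmetic progression of difference $\eta$. Hence $v_{j'}\equiv v_j\pmod\lambda$. In the same way, $u_{j'}\equiv u_j\pmod\lambda$.

The cell $A$ thus has at most $2\lceil m/\lambda\rceil^2$ candidates. If $\lambda<m$, this is at most $8m^2/\lambda^2\le\delta N$. If $\lambda\ge m$, which is the case for $\delta=3/N$, it equals 2. Outside the regular ladders, every empty cell has two candidates, except $X$, which has three. qed.

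## VII. CONCLUSION

Braids can always replace T&E, but in $N\times N$ Sudoku and in Latin Squares of order $N$ their length may have to be $\Theta(N^2)$, and every rating from a small constant up to a fixed fraction of $N^2$ occurs. In our examples, a bivalue-chain already achieves the optimum, and no refutation by fewer variables can replace it. For Sudoku puzzles with at most three candidates per cell, the largest finite whip or braid rating is $N^{2-o(1)}$ and yet $o(N^2)$.

These are worst-case results for large grids, and they do not conflict with the $9\times9$ statistics of [2]. We have not tried to optimise the constants. We leave open whether a minimal puzzle can have a finite braid rating of order $N^2$.

## REFERENCES

[1] D. Berthier, From Constraints to Resolution Rules, Part I: Conceptual Framework, arXiv:1304.3208, 2013.

[2] D. Berthier, From Constraints to Resolution Rules, Part II: chains, braids, confluence and T&E, arXiv:1304.3210, 2013.

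[3] D. Berthier, *Pattern-Based Constraint Satisfaction and Logic Puzzles*, Lulu, 2012; arXiv:1304.1628.

[4] C. J. Colbourn, The complexity of completing partial Latin squares, *Discrete Applied Mathematics* 8, 1984.

[5] T. Yato & T. Seta, Complexity and completeness of finding another solution and its application to puzzles, *IEICE Transactions on Fundamentals* E86-A, 2003.

[6] D. Eppstein, Nonrepetitive Paths and Cycles in Graphs with Application to Sudoku, arXiv:cs/0507053, 2005.

[7] D. Eppstein & X. Zhang, Sudoku Grids That Require Many Clues, arXiv:2607.05728, 2026.

[8] J. Espasa et al., Using Small MUSes to Explain How to Solve Pen and Paper Puzzles, arXiv:2104.15040, 2021.

[9] N. J. Cavenagh, The theory and application of latin bitrades: a survey, *Mathematica Slovaca* 58, 2008.

[10] P. J. Cameron, A. J. W. Hilton & E. R. Vaughan, An analogue of Ryser's theorem for partial Sudoku squares, *Journal of Combinatorial Mathematics and Combinatorial Computing* 80, 2012.

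[11] D. Curran & G. H. J. van Rees, Critical sets in Latin squares, *Proceedings of the Eighth Manitoba Conference on Numerical Mathematics and Computing*, 1978.

[12] T. Evans, Embedding incomplete Latin squares, *American Mathematical Monthly* 67, 1960.

[13] I. Z. Ruzsa & E. Szemerédi, Triple systems with no six points carrying three triangles, *Colloquia Mathematica Societatis János Bolyai* 18, 1978.

[14] W. T. Gowers, Hypergraph regularity and the multidimensional Szemerédi theorem, *Annals of Mathematics* 166, 2007.

[15] V. Rödl, B. Nagle, J. Skokan, M. Schacht & Y. Kohayakawa, The hypergraph regularity method and its applications, *Proceedings of the National Academy of Sciences* 102, 2005.

[16] T. Tao, A variant of the hypergraph removal lemma, *Journal of Combinatorial Theory, Series A* 113, 2006.

[17] F. A. Behrend, On sets of integers which contain no three terms in arithmetical progression, *Proceedings of the National Academy of Sciences* 32, 1946.
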